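# Fixed Weights Can Remove Every Parameter Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

W-Asymmetric networks freeze some weights at random values in order to break parameter symmetries. Their existing guarantee excludes automorphisms of the computation graph, and applies when the frozen values are zero. We treat random frozen values and arbitrary symmetries. For GELU, swish, tanh and sigmoid networks of any depth, one fixed weight per neuron removes every symmetry that is a continuous map. Two conditions on the masks make the map from parameters to functions injective on the entire parameter space. These conditions are also necessary when less than half of each column is fixed. For random masks of width $n$ and constant depth, injectivity has a sharp threshold at $\sqrt{2n\log n}$ fixed weights per neuron. For ReLU, two fixed weights per neuron remove every analytic symmetry, while smooth symmetries can survive. Finally, we show that networks with no symmetries can be universal approximators.

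## 1 Introduction

The function computed by a neural network rarely determines its weights. Hidden neurons can be permuted, and often rescaled or negated. Further ambiguities appear at special parameters, where two neurons coincide or one has no effect on the output. These redundancies complicate model merging, Bayesian inference and learning on weight spaces.

Lim, Putterman, Walters, Maron and Jegelka [13] proposed W-Asymmetric networks as a remedy. In these networks, $n_{\rm fix}$ incoming weights of each neuron are frozen at Gaussian values. Their first theorem rules out automorphisms of the computation graph when the masks have distinct nonzero rows and the frozen values are zero. They leave open the Gaussian case used in their experiments, as well as the removal of scale symmetries. Their second theorem gives universal approximation for $n_{\rm fix}=o(n^{1/4})$, by a construction that widens the network 24-fold and, as they point out, reproduces the symmetries of a standard network.

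We strengthen both guarantees and show that they can hold together.

1. **Smooth activations.** One fixed weight per neuron removes all continuous symmetries (Theorem 1). A simple criterion on the masks removes all symmetries, with no exceptional parameters (Theorem 2).
2. **Random masks.** We determine the probability that no symmetry remains, up to $o(1)$ (Theorem 3).
3. **ReLU.** Two fixed weights per neuron remove all analytic symmetries, including scalings. Neither "two" nor "analytic" can be improved in general (Theorem 4).
4. **Approximation.** For every mask, width $m+n_{\rm fix}$ and twice the depth suffice to approximate all standard networks of width $m$. With a designed mask, one extra neuron per layer and two extra layers give a symmetry-free GELU or swish architecture that approximates them all (Theorem 5).

## 2 Background and Definitions

An MLP with $L\ge2$ layers and widths $d_0,\dots,d_L$ computes

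$$y_0=x,\qquad z_t=W_ty_{t-1}+b_t,\qquad y_t=\sigma(z_t),\qquad f_\theta(x)=z_L.$$

All hidden widths are at least two. In a *W-Asymmetric* MLP, a mask declares each position of $W_t$ fixed or trainable. At fixed positions $W_t$ agrees with a matrix $F_t$. The entries of the $F_t$ are independent centered Gaussians with standard deviation $\kappa>0$, independent of the masks. Biases are trainable, as in [13, Section 4.3]. The parameters $\theta=(W_t,b_t)_t$ obeying these constraints form an affine space $\Theta$. "Almost surely" refers to the draw of $F$, which precedes any choice of $\theta$.

Following [13], a *symmetry* is a map $\phi:\Theta\to\Theta$ with $f_{\phi(\theta)}=f_\theta$ for all $\theta$. The words continuous, smooth and analytic describe $\phi$ as a map, so permutations and rescalings are analytic. The network has *no symmetries* if the identity is the only one. This is equivalent to injectivity of $\theta\mapsto f_\theta$.

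We write $\mathcal S$ for the set of four activations: sigmoid, tanh, swish $u/(1+e^{-u})$, and GELU $u\Phi(u)$, where $\Phi$ is the standard normal distribution function.

## 3 Related Work

**Breaking symmetries.** The closest work is [13]. Ziyin et al. [19] remove reflection symmetries of a regularized loss by a random reparameterization. Since that reparameterization is invertible, equivalent parameters remain. Bürgin et al. [3] analyze individual asymmetric layers and show that approximate, data-dependent symmetries can persist. Our subject is exact equivalence of whole networks.

**Identifiability of standard networks.** Sussmann [16], Fefferman [4], and Vlačić and Bölcskei [17] identify nondegenerate tanh networks up to permutations and signs. Fukumizu [5] and Grohs and Trödler [10] prove full-rank results at nondegenerate parameters of sigmoidal networks. We take from this literature the strategy of proving that neurons are linearly independent, and for tanh and sigmoid our Lemma 2 is close to these results. We prove the form we need for all of $\mathcal S$ using classical differential algebra [2, 11, 14]. Our contribution is to determine when fixed weights exclude every degenerate parameter.

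For ReLU, Grigsby et al. [8] describe hidden symmetries, including those caused by inactive neurons. Grillo and Montúfar [9] find open sets of parameters that are identifiable up to permutation and scaling. Such a set need not meet a given $\Theta$, so Theorem 4 requires another argument. Ours uses products of weights along paths, as in [15].

**Expressivity of partly frozen networks.** Universality is known for randomly pruned networks [6] and for networks that train only biases [18]. Giannou et al. [7] simulate standard networks by training normalization parameters. We borrow their use of large biases to make neurons linear. These works do not give injective parameterizations.

## 4 Asymmetric Networks without Symmetries

All proofs are in Appendix A.

### 4.1 Smooth Activations

Very few fixed weights are needed to exclude continuous symmetries. In particular, the rows of the mask need not be distinct.

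**Theorem 1.** *Let $\sigma\in\mathcal S$, and suppose that every row of every layer $t<L$ has a fixed entry. Almost surely, $\theta\mapsto f_\theta$ is injective on the complement of finitely many hyperplanes in $\Theta$, and the identity is the only continuous symmetry.*

Nonzero frozen values matter here. With $\kappa=0$, the sign flips of tanh survive every mask.

To remove the exceptional hyperplanes, we use two conditions on the masks.

- **(R)** In each layer $t<L$, any two rows have fixed entries in a common column.
- **(C)** In each layer $t>1$, every column has a fixed entry.

Condition (R) keeps two neurons from coinciding. Condition (C) keeps a neuron from being disconnected from the output.

**Theorem 2.**

*(a) Let $\sigma\in\mathcal S$ and assume (R) and (C). Almost surely, the network has no symmetries, and the differential of $\theta\mapsto f_\theta$ is injective at every $\theta\in\Theta$.*

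*(b) Suppose that in each layer $t>1$, any two columns have trainable entries in a common row. This holds if less than half of each column is fixed. If (R) or (C) fails, then for every activation and every $F$, there is a line in $\Theta$ on which $f_\theta$ does not depend on $\theta$.*

Part (a) also has a statistical meaning. In regression with Gaussian noise and inputs having a density on a bounded set, the Fisher information is positive definite at every parameter, because a nonzero analytic function is nonzero almost everywhere.

In an $n\times n$ layer, fixing the first column and the diagonal satisfies both conditions with at most two fixed entries per row. The random masks of [13] need many more.

**Theorem 3.** *Let $\sigma\in\mathcal S$, let all widths equal $n$, and let $2\le L\le n$. In each row independently, fix a uniformly random set of $s=n_{\rm fix}$ positions. As $n\to\infty$, uniformly in $s$ and $L$,*

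$$\mathbb P(\text{no symmetries})=e^{-\mu}+o(1),\qquad \mu=(L-1)\binom n2\binom{n-s}{s}\Big/\binom ns .$$

*In particular, for fixed $\varepsilon\in(0,1)$, this probability tends to $1$ if $s\ge(1+\varepsilon)\sqrt{n\log(Ln^2)}$, and to $0$ if $s\le(1-\varepsilon)\sqrt{n\log(Ln^2)}$.*

The range $n_{\rm fix}=o(n^{1/4})$ in the approximation theorem of [13] lies entirely below this threshold.

### 4.2 ReLU Networks

A ReLU neuron can be inactive on every input, so we cannot expect Theorems 1 and 2 to carry over. The next result shows what does.

**Theorem 4.** *Let $\sigma=\mathrm{ReLU}$.*

*(a) If every row of every layer $t<L$ has at least two fixed entries, then almost surely the identity is the only real-analytic symmetry.*

*(b) If $L\ge4$ and less than half of each row and column is fixed, then for every $F$ some $C^\infty$ diffeomorphism other than the identity is a symmetry.*

Part (a) confirms the expectation in [13] that scale symmetries are removed. It also excludes rescalings that depend analytically on $\theta$.

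One fixed entry per row is not always enough. Fix only the first column of each layer, and take a hidden layer of width at least four. Two of its neurons $2,3,4$ have fixed weights of the same sign. We can swap these neurons, rescale them to restore the fixed weights, and compensate in their outgoing columns, which are trainable.

### 4.3 Extension to Convolutional Networks

Consider a CNN made of unpadded stride-one convolutions with at least two output channels, followed by global average pooling and a linear layer. As in [13], fix entire filters, so that each convolution has a mask indexed by pairs of channels.

**Proposition 1.** *If $\sigma\in\mathcal S$ and the channel masks, together with the mask of the last layer, satisfy (R) and (C), then the conclusions of Theorem 2(a) hold for this CNN.*

### 4.4 Universal Approximation

The next result needs neither random masks nor padded inputs.

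**Theorem 5.** *Let $\sigma$ be ReLU, GELU or swish. Consider either of the following W-Asymmetric architectures from $\mathbb R^D$ to $\mathbb R^{D'}$, where $D,D'\le m$.*

*(a) There are $2r$ or $2r+1$ layers and the hidden width is $n$. Rows in even layers have at most $n-m$ fixed entries. The masks are otherwise arbitrary.*

*(b) There are $r+2$ layers and the hidden width is $m+1$. The first and last weight matrices are entirely fixed. In each remaining matrix, exactly the last row and last column are fixed.*

*Almost surely, every standard $r$-layer $\sigma$-MLP from $\mathbb R^D$ to $\mathbb R^{D'}$ of width at most $m$ is a limit of functions $f_\theta$, uniformly on compact sets.*

Two-layer MLPs with biases and a continuous nonpolynomial activation are dense in $C(\Omega)$ for compact $\Omega\subset\mathbb R^D$ [12]. Part (a) with $r=2$ therefore gives universal approximation with four layers whenever $n-n_{\rm fix}\to\infty$.

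The architecture in (b) satisfies (R) and (C), so for GELU and swish it has no symmetries. Random masks can achieve the same combination.

**Corollary 1.** *Let $\sigma$ be GELU or swish. Take five-layer networks from $\mathbb R^D$ to $\mathbb R$ of hidden width $n$, with the first and last weight matrices fixed and random masks in between. Suppose that $n_{\rm fix}\ge(1+\varepsilon)\sqrt{2n\log n}$ and $n-n_{\rm fix}\to\infty$. Fix a continuous target on a compact set and a positive tolerance. With probability tending to one, the network has no symmetries and approximates the target within that tolerance.*

## 5 Discussion

Fixed weights play two roles. They label the neurons, which takes one or two weights per neuron and eliminates permutations, sign flips and scalings. They also keep the parameters away from degenerate networks, which takes about $\sqrt{2n\log n}$ weights per neuron under random placement and at most two under designed placement. The designed masks make it possible to test these two effects separately in experiments on mode connectivity and Bayesian inference.

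## A Proofs of Theoretical Results

### A.1 Proof Sketch

For $\sigma\in\mathcal S$, we pool the neurons of two networks layer by layer. The fixed weights ensure that neurons with different indices never agree, even up to sign. The distinct pooled neurons are then linearly independent, so any difference between the networks reaches the output.

For ReLU, analytic continuation shows that a symmetry must preserve the affine maps of all activation patterns, including patterns that no input realizes at a given parameter. These maps determine a generic parameter.

### A.2 Independence of Neurons

Let $\mathcal M$ be the fraction field of the complex-valued real-analytic functions on $\mathbb R^d$, with the partial derivatives as derivations. Its field of constants is $\mathbb C$. We use two published results, stated for this field.

**Ax's theorem** [2, Theorem 3]. *If analytic functions $g_1,\dots,g_N$ are $\mathbb Q$-linearly independent modulo constants, then $\mathbb C(g_1,\dots,g_N,e^{g_1},\dots,e^{g_N})$ has transcendence degree at least $N+\operatorname{rank}(\partial_i g_j)$ over $\mathbb C$.*

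**Ostrowski's theorem** (see [11]). *Let $\mathbb C\subseteq E\subseteq\mathcal M$ be a field closed under derivatives, and let $u_1,\dots,u_N\in\mathcal M$ have all their first derivatives in $E$. If the $u_j$ are algebraically dependent over $E$, then a nontrivial $\mathbb C$-linear combination of them lies in $E$.*

**Lemma 1.** *Let $\sigma\in\mathcal S$ and $Y_0=(x_1,\dots,x_d)$. For $t=1,\dots,T$, let $H_t$ be a finite set of nonconstant functions, no two summing to zero, each a real affine combination of members of $Y_{t-1}$. Put $Y_t=(\sigma(h))_{h\in H_t}$. There are fields $\mathbb C(x)=K_0\subseteq\dots\subseteq K_T\subseteq\mathcal M$ such that, for every $t\ge1$, the functions*

$$1,\qquad \sigma(h),\qquad\sigma'(h)\qquad(h\in H_t)$$

*lie in $K_t$ and are linearly independent over $K_{t-1}$.*

**Proof for sigmoid, tanh and swish.** Each has the form $\sigma(u)=a+q(u)/(1+e^{-\beta u})$, where $a$ is a constant, $\beta>0$, and $q$ is a nonzero polynomial. We use induction on $t$.

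Consider the additive group generated by $\beta H_t$ modulo constants, including $x_1,\dots,x_d$ among the generators when $t=1$. It is finitely generated and torsion-free. Choose integer combinations $g_{t,j}$ of the generators that represent a basis. Put $X_j=e^{g_{t,j}}$ and $K_t=K_{t-1}(X)$. For $h\in H_t$ we have $h\in K_{t-1}$ and

$$Q_h:=1+e^{-\beta h}=1+c_hX^{\nu_h},$$

where $c_h>0$ and $\nu_h$ is a nonzero integer vector. Moreover,

$$\sigma(h)=a+\frac{q(h)}{Q_h},\qquad \sigma'(h)=\frac{q'(h)+\beta q(h)}{Q_h}-\frac{\beta q(h)}{Q_h^2}.\tag{1}$$

Both functions lie in $K_t$.

The $g_{v,j}$ with $v\le t$ are $\mathbb Q$-linearly independent modulo constants. Indeed, in a nontrivial relation let $v$ be the highest layer that occurs. Its contribution is a nonconstant affine combination of $Y_{v-1}$. This is impossible if $v=1$. If $v\ge2$, the relation puts that combination in $K_{v-2}$, contradicting the lemma for layer $v-1$.

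Let $N$ be the number of these functions. Their Jacobian has rank $d$, and they and their exponentials lie in $K_t$. By Ax's theorem, $K_t$ has transcendence degree at least $N+d$. It is generated by $x$ and the $N$ exponentials, so these generators are algebraically independent. In particular, the $X_j$ are algebraically independent over $K_{t-1}$.

Since $q(h)\neq0$, by (1) it suffices to prove that $1,Q_h^{-1},Q_h^{-2}$ are linearly independent over $K_{t-1}$. Choose an integer vector $w$ such that $\nu\mapsto\langle\nu,w\rangle$ is injective on $\{0\}\cup\{\pm\nu_h:h\in H_t\}$. Substitute $X_j=Z^{w_j}$ for an indeterminate $Z$. Then $Q_h$ becomes $1+c_hZ^{k_h}$ with $k_h\ne0$.

Given a nontrivial relation, choose $h$ occurring in it with $|k_h|$ maximal. The number $\zeta=c_h^{-1/k_h}e^{i\pi/k_h}$ is a simple zero of $Q_h$. If $\tilde h$ occurs and $Q_{\tilde h}(\zeta)=0$, then $k_{\tilde h}/k_h$ is an odd integer, hence $\pm1$, and $c_{\tilde h}=c_h^{\pm1}$ with the same sign. Thus $\tilde h=\pm h$, and so $\tilde h=h$. The pole at $\zeta$ cannot cancel, a contradiction. ∎

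**Proof for GELU.** Let $\psi=\Phi'$, and define fields closed under derivatives by

$$E_0=\mathbb C,\qquad E_t=K_{t-1}(\psi(h):h\in H_t),\qquad K_t=E_t(\Phi(h):h\in H_t).$$

We prove by induction that

- (i) $1$ and the $\psi(h)$, $h\in H_t$, are linearly independent over $K_{t-1}$;
- (ii) the $\Phi(h)$, $h\in H_t$, are algebraically independent over $E_t$.

These imply the lemma, because $\sigma(h)=h\Phi(h)$ and $\sigma'(h)=\Phi(h)+h\psi(h)$.

Write $E=E_{t-1}$ and $K=K_{t-1}=E(U)$. Here $U=x$ if $t=1$, and otherwise $U=(\Phi(h))_{h\in H_{t-1}}$. The $U_j$ are algebraically independent over $E$ and have derivatives in $E$. Derivatives therefore preserve $E[U]$ and do not increase degree. Each $h\in H_t$ has the form

$$h=b+\sum_jw_j\gamma_jU_j,\tag{2}$$

with $b$ and $w\ne0$ real. If $t=1$ then $\gamma_j=1$, and otherwise $\gamma_j\in E\setminus\mathbb C$.

*Step 1. If $u\in K$ and, for each partial derivative $\partial$, we have $\partial u\in uE[U]+E[U]$, then $u\in E[U]$.*

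Otherwise let $p$ be an irreducible factor of the reduced denominator of $u$. Normalize its leading coefficient to one in a monomial order refining degree. Every monomial of $\partial p$ is smaller than the leading monomial of $p$. Since $p\notin\mathbb C$, some $\partial p$ is nonzero, and then $p\nmid\partial p$. For this derivative, $\partial u$ has a pole at $p$ of higher order than $u$, a contradiction.

*Step 2. No $\psi(h)$, and no ratio $\psi(h)/\psi(\tilde h)$ with $h\ne\tilde h$, lies in $K$.*

Suppose $e^g\in K$, where $g=-h^2/2$ or $g=(\tilde h-h)(\tilde h+h)/2$. In either case $g$ has positive degree in $U$. Step 1 applied to $e^g$ and $e^{-g}$ gives $e^g\in E$. For $t=1$ this makes $g$ constant, a contradiction.

For $t>1$, all derivatives of $g$ lie in $E$. Ostrowski's theorem applied to $g$ and $U$ gives $g\in E+\sum_j\mathbb CU_j$. This excludes $g=-h^2/2$. In the other case, one of the nonzero factors $\tilde h\mp h$ has degree zero, so by (2) it is a real constant $c\ne0$. Then $g=\pm ch+c^2/2$ has a coefficient $\pm cw_j\gamma_j\notin\mathbb C$, again a contradiction.

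*Step 3. Proof of (i).*

Let $R=K[\psi(h)^{\pm1}:h\in H_t]$. Choose one monomial in the $\psi(h)^{\pm1}$ from each class modulo $K^\times$. By Step 2, the choices can include $1$ and all $\psi(h)$. Derivatives preserve $Ke$ for each chosen monomial $e$.

Let $I$ be a proper ideal of $R$ closed under derivatives. Suppose it contains a nonempty sum of distinct chosen monomials with coefficients in $K^\times$, and take a shortest one. Divide by one term, so that this term becomes $1$. Each derivative is a shorter sum in $I$, so all its terms vanish. Every term is therefore constant. Since the terms belong to different classes, the sum is $1$, which is impossible.

Taking $I=0$ shows that $R=\bigoplus_eKe$, which proves (i). It also follows that $R$ has no nonzero proper ideal closed under derivatives.

*Step 4. Proof of (ii).*

By Ostrowski's theorem, it suffices to show that $v=\sum_hc_h\Phi(h)\in E_t$, with $c_h\in\mathbb C$, forces every $c_h$ to vanish. Since $E_t$ is the fraction field of $R$ and $\partial v\in R$, the ideal $\{a\in R:av\in R\}$ is nonzero and closed under derivatives. Thus $v\in R$.

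Let $u\psi(h)$ be the component of $v$ in $K\psi(h)$. Comparing components of $\partial v$ gives

$$\partial u-uh\,\partial h=c_h\,\partial h\qquad\text{for every }\partial.$$

By Step 1, $u\in E[U]$. Choose $\partial$ with $\partial h\ne0$. If $u\ne0$, then $uh\,\partial h$ has larger degree than both other terms. Hence $u=0$ and $c_h=0$. ∎

### A.3 Comparing Two Networks

**Lemma 2.** *Let $\sigma\in\mathcal S$, and let $\theta,\tilde\theta$ be parameters of MLPs with the same widths. Assume the following.*

1. *For each $t<L$, among the rows of $W_t$ and $\tilde W_t$ taken together, none is zero, no two sum to zero, and rows with different indices are different.*
2. *For each $t>1$, no column of $W_t$ is zero.*

*Then $f_\theta=f_{\tilde\theta}$ implies $\theta=\tilde\theta$. Also, the differential of the map from parameters to functions is injective at $\theta$.*

**Proof.** Let $H_t$ be the set of distinct functions among the $z_{t,i}$ and $\tilde z_{t,i}$. We first show, by induction on $t<L$, that $H_1,\dots,H_t$ satisfy the hypotheses of Lemma 1 and that each member of $H_t$ arises from a unique index $i$.

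By induction, $1$ and the members of $Y_{t-1}$ are linearly independent over $\mathbb R$. Define a linear map on their span that sends $1$ to $0$ and each member with index $j$ to the $j$th standard basis vector. For $t=1$, the index of $x_j$ is $j$. This map sends $z_{t,i}$ to row $i$ of $W_t$, and $\tilde z_{t,i}$ to row $i$ of $\tilde W_t$. Assumption 1 now gives the claim for layer $t$.

Suppose $z_t=\tilde z_t$ for some $t\ge2$. If $z_{t-1,j}\ne\tilde z_{t-1,j}$, choose $i$ with $(W_t)_{ij}\neq0$. In the basis consisting of $1$ and $Y_{t-1}$, the coefficient of $\sigma(z_{t-1,j})$ is $(W_t)_{ij}$ in $z_{t,i}$ and zero in $\tilde z_{t,i}$. This is a contradiction, so $z_{t-1}=\tilde z_{t-1}$. Starting at $t=L$, we find that all preactivations agree. Linear independence then gives equality of all weights and biases.

For the differential, denote a directional derivative in the parameters by a dot. Then $\dot z_1=\dot W_1x+\dot b_1$ and

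$$\dot z_t=\dot W_ty_{t-1}+\dot b_t+W_t\big(\sigma'(z_{t-1})\odot\dot z_{t-1}\big).$$

Hence the entries of $\dot z_t$ lie in $K_{t-1}$. If $\dot z_t=0$ with $t\ge2$, each coordinate is a linear relation over $K_{t-2}$ of the kind covered by Lemma 1. Therefore $\dot W_t=0$, $\dot b_t=0$, and $(W_t)_{ij}\dot z_{t-1,j}=0$ for all $i,j$. Assumption 2 gives $\dot z_{t-1}=0$. Descending from $t=L$ to $t=1$ yields $\dot\theta=0$. ∎

### A.4 Removing Symmetries for Smooth Activations

Almost surely, the fixed entries are nonzero and have pairwise distinct absolute values. This section uses no other property of them.

**Proof of Theorem 1.** In each layer $t<L$, choose a fixed position $c(j)$ in each row $j$. Let $\Theta^\circ$ consist of the parameters with all weights nonzero and

$$|(W_t)_{i,c(j)}|\ne|(F_t)_{j,c(j)}|\qquad(t<L,\ i\ne j).$$

This is the complement of finitely many hyperplanes in $\Theta$. Any two of its points satisfy the assumptions of Lemma 2. Indeed, rows with the same index $j$ share a nonzero entry at $c(j)$, and rows with indices $i\neq j$ differ in absolute value there. This proves injectivity on $\Theta^\circ$.

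A continuous symmetry $\phi$ is consequently injective on $\Theta^\circ$. By invariance of domain, it maps every nonempty open $V\subseteq\Theta^\circ$ onto an open set, which must meet $\Theta^\circ$. Thus some $\theta\in V$ has $\phi(\theta)\in\Theta^\circ$, and then $\phi(\theta)=\theta$. The fixed points of $\phi$ are dense, so $\phi$ is the identity. ∎

**Proof of Theorem 2.** (a) By (R), every row in a layer $t<L$ has a nonzero fixed entry, and rows with different indices differ in absolute value at a common fixed position. By (C), no column vanishes in a layer $t>1$. Lemma 2 therefore applies to every pair in $\Theta$.

(b) If (C) fails, set an entirely trainable column to zero and vary the bias of the neuron feeding it. If (R) fails, two rows $i,j$ of a layer $t<L$ have disjoint fixed positions. Choose these rows equal, with equal biases. In a row of layer $t+1$ where both positions $i,j$ are trainable, add $u$ to one weight and $-u$ to the other. The function is the same for all $u\in\mathbb R$. ∎

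**Proof of Proposition 1.** Write the CNN as an MLP whose neurons are pairs of a channel and a position, absorbing the pooling into the last layer. This embeds its parameter space affinely into that of the MLP.

Take two different neurons in one hidden layer. By (R), there is an input channel on which both use fixed filters. Choose a pixel of that channel seen by the first neuron. Its weight there is a fixed Gaussian entry, while the second neuron's weight is either zero or a different fixed Gaussian entry. This gives assumption 1 of Lemma 2 for every pair of parameters. Every pixel is seen from some output position, so (C) gives assumption 2. ∎

### A.5 Random Masks

**Proof of Theorem 3.** Two given rows have disjoint fixed sets with probability $\delta=\binom{n-s}{s}/\binom ns$. This is zero if $2s>n$. Otherwise $\delta=\prod_{i=0}^{s-1}(1-s/(n-i))$, so

$$\Big(1-\frac{s}{n-s}\Big)^s\le\delta\le e^{-s^2/n}.\tag{3}$$

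Let $Z$ count such pairs within the layers $t<L$. Then $\mathbb EZ=\mu$, and (R) holds exactly when $Z=0$.

The indicators in $Z$ are pairwise independent. For two pairs sharing a row, this follows by conditioning on that row. Chebyshev's inequality gives $\mathbb P(Z=0)\le1/\mu$.

We also use the Chen–Stein bound [1, Theorem 1]. If $Z=\sum I_\alpha$ is a sum of indicators with mean $\mu>0$, and each $I_\alpha$ is independent of the family indexed outside a set $B_\alpha\ni\alpha$, then

$$|\mathbb P(Z=0)-e^{-\mu}|\le\frac1\mu\sum_\alpha\Big(\sum_{\beta\in B_\alpha}\mathbb EI_\alpha\,\mathbb EI_\beta+\sum_{\beta\in B_\alpha\setminus\{\alpha\}}\mathbb E[I_\alpha I_\beta]\Big).$$

Take $B_\alpha$ to be the fewer than $2n$ pairs sharing a row with $\alpha$. The bound is then at most $4n\delta\le8\mu/(n-1)$. Using it for $0<\mu\le\sqrt n$ and Chebyshev's inequality for $\mu>\sqrt n$, we obtain $\mathbb P(Z=0)=e^{-\mu}+o(1)$. The case $\mu=0$ is immediate.

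It remains to compare the event $Z=0$ with injectivity.

*The event that $Z=0$ but injectivity fails.* If $s\le\sqrt n$, then (3) gives $\mu=\Omega(n^2)$, so $\mathbb P(Z=0)=o(1)$. If $s>\sqrt n$, Theorem 2(a) bounds the probability by that of (C) failing. This is at most $Ln(1-s/n)^n\le n^2e^{-\sqrt n}$.

*The event that $Z>0$ but injectivity holds.* If $s>n^{2/3}$, then $\mathbb P(Z>0)\le\mu\le n^3e^{-n^{1/3}}$. Otherwise reveal the masks in order until a layer $t<L$ has a disjoint pair $i,j$. The next mask is independent of those revealed. Its first row is trainable at both $i$ and $j$ with probability at least $1-2s/n$. In that case the construction in Theorem 2(b) contradicts injectivity.

Both events have probability $o(1)$, which proves the formula. Finally, (3) gives $\delta=\exp(-(1+o(1))s^2/n)$ for $s=o(n)$. Since $\mu$ is of order $Ln^2\delta$, we get $\mu\to\infty$ below the stated threshold. The upper bound in (3) gives $\mu\to0$ above it. ∎

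### A.6 ReLU Networks

**Proof of Theorem 4(a).** A *pattern* $a=(a_1,\dots,a_{L-1})$ selects a subset of each hidden layer. Let $f^a_\theta$ be the affine function obtained by replacing ReLU with the identity at selected neurons and with zero elsewhere. It is polynomial in $(\theta,x)$.

A *path* selects exactly one neuron per hidden layer. A pattern with every $a_t$ nonempty is a *box*, which we identify with the set of paths $a_1\times\dots\times a_{L-1}$. Let $\phi$ be an analytic symmetry.

*Step 1. Matching patterns.* The set of $(\theta,x)$ where the neurons in $a$ have positive preactivation and the other hidden neurons have negative preactivation is open. It is nonempty, since biases can be chosen layer by layer. On this set the analytic function

$$\prod_{a'}\big\|f^a_\theta(x)-f^{a'}_{\phi(\theta)}(x)\big\|^2$$

vanishes. Hence one factor vanishes on all of $\Theta\times\mathbb R^{d_0}$. There is therefore a pattern $\tau(a)$ with

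$$f^a_\theta=f^{\tau(a)}_{\phi(\theta)}\qquad\text{for all }\theta.\tag{4}$$

Almost surely, the parameters whose coordinates, including the fixed ones, are algebraically independent over $\mathbb Q$ are dense in $\Theta$. Fix such a $\theta$ and put $\tilde\theta=\phi(\theta)$. It suffices to prove $\tilde\theta=\theta$.

*Step 2. The map $\tau$ permutes paths.* Let $v_p$ be the product of the weights of $\theta$ from the first input through the path $p$ to the first output. Define $\tilde v_p$ likewise. The $v_p$ are linearly independent over $\mathbb Q$.

The $(1,1)$ entry of the Jacobian of $f^a_\theta$ is $\sum_{p\in a}v_p$ when $a$ is a box. These sums are nonzero and distinct. For a pattern that is not a box, the Jacobian is zero at every parameter. By (4), $\tau$ therefore permutes the boxes.

Applying (4) to paths and to their preimages gives $v=A\tilde v$ and $\tilde v=Bv$ for square matrices $A,B$ with entries in $\{0,1\}$. Independence gives $AB=I$. A nonnegative matrix with nonnegative inverse has exactly one nonzero entry per row and column, so $A$ is a permutation matrix. Thus $\tau$ permutes paths, and the $\tilde v_p$ are independent too. Comparing sums now gives $\tau(a)=\{\tau(p):p\in a\}$ for every box $a$.

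*Step 3. The map $\tau$ preserves layers.* Call a box with two paths an *edge*. Its paths $p,p'$ differ in exactly one layer $t$. Define its *type* to be $(t;p_{t+1},\dots,p_{L-1})$. For every parameter,

$$f^p+f^{p'}-f^{\{p,p'\}}=c_t(p),\tag{5}$$

where $c_t(p)$ is the constant output obtained by setting $y_t=0$ and following $p$ thereafter. This value depends only on the type. At $\theta$, different types give different values, because the biases occurring in the polynomial $c_t(p)$ identify the type.

By (4) and (5), two edges whose images have the same type must themselves have the same type. Since $\tau$ permutes the finitely many edges, it maps each type class onto a type class. The edges of a type with layer $t$ cover exactly $d_1\cdots d_t$ paths. This number is strictly increasing in $t$, so $\tau$ preserves the layer of every edge.

Changing a coordinate of $p$ other than the $t$th therefore leaves $\tau(p)_t$ unchanged. Hence $\tau(p)_t=\pi_t(p_t)$ for permutations $\pi_t$ of the hidden layers.

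*Step 4. Using the fixed entries.* Let $\pi_0$ and $\pi_L$ be identities. By (4) for paths, the ratios

$$(\tilde W_t)_{\pi_t(i),\pi_{t-1}(j)}/(W_t)_{ij}$$

have product one along every route from an input to an output. Their product along an initial segment thus depends only on its endpoint $(t,i)$. Call it $D_{t,i}$. Then $D_{0,i}=D_{L,i}=1$ and

$$(\tilde W_t)_{\pi_t(i),\pi_{t-1}(j)}=D_{t,i}(W_t)_{ij}D_{t-1,j}^{-1}.$$

Suppose $\pi_{t-1}$ is the identity and all $D_{t-1,j}=1$, where $t<L$. Row $k=\pi_t(i)$ has two fixed positions $j,j'$, at which $\tilde W_t$ agrees with $W_t$. Hence

$$(W_t)_{kj}(W_t)_{ij'}=(W_t)_{kj'}(W_t)_{ij}.$$

Algebraic independence forces $k=i$, and then $D_{t,i}=1$. By induction, $\tau$ fixes every box and all weights agree.

By (4) and (5), the values $c_t(p)$ agree for $\theta$ and $\tilde\theta$. So do the values $c_0(p):=f^p(0)$. Now $c_{L-1}(p)=b_L$, and $c_{t-1}(p)-c_t(p)$ is $b_{t,p_t}$ times a nonzero vector determined by the weights. Thus all biases agree. ∎

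**Proof of Theorem 4(b).** Choose a neuron in layer 3, and let $S$ be the set of its trainable input positions. By the assumption on the masks, every column of $W_2$ has a trainable entry in a row from $S$. There is therefore a nonempty bounded open set of admissible $(W_2,b_2)$ on which

$$\sum_{j\in S}(W_2)_{jk}>1\quad\text{for all }k,\qquad\sum_{j\in S}b_{2,j}>1.$$

Since $y_1\ge0$, on this set we have $\sum_{j\in S}y_{2,j}\ge1+\|y_1\|_1$ for every input. Boundedness gives $\|y_2\|_1\le C(1+\|y_1\|_1)$. The fixed weights of the chosen neuron thus contribute at most $C'\sum_{j\in S}y_{2,j}$ to its preactivation, for a constant $C'$.

If its trainable weights are below $-C'$ and its bias is negative, the neuron is never active. This defines a nonempty open subset of $\Theta$ in which that bias has no effect. Take a nonzero smooth vector field in the direction of this bias, compactly supported in that subset. Its flow for a small positive time is the required symmetry. ∎

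### A.7 Universal Approximation

**Lemma 3.** *Let $\sigma$ be ReLU, GELU or swish. Take any parameter in $\Theta$ and replace the activations of some hidden neurons by the identity or by zero. The resulting function is a limit of functions $f_\theta$, uniformly on compact sets.*

**Proof.** Put $\eta_{t,i}=1$, $0$ or $-1$ according as neuron $(t,i)$ is to use the identity, $\sigma$ or zero. Put $\eta_0=\eta_L=0$, and let $\eta^+$ denote the positive part. Keep the weights and replace $b_t$ by

$$b_t+\lambda\eta_t-\lambda W_t\eta_{t-1}^+.$$

In the variables $y_t-\lambda\eta_t^+$, this network has the original weights and biases, and activations $u\mapsto\sigma(u+\lambda\eta_{t,i})-\lambda\eta_{t,i}^+$. Since $\sigma(u)-\max(u,0)\to0$ as $|u|\to\infty$, these converge locally uniformly to the desired activations as $\lambda\to\infty$. Finite compositions of continuous maps preserve this convergence. ∎

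**Proof of Theorem 5.** Almost surely, every square submatrix of every $F_t$ is invertible. Let the target have weights $V_\ell$, biases $c_\ell$ and widths $m_0=D,\dots,m_r=D'$. By Lemma 3, we may assign identity and zero activations freely. Unmentioned hidden neurons receive the zero activation, and unmentioned biases are zero.

(a) First let $L=2r$. In layer $2\ell-1$, take $W_{2\ell-1}=F_{2\ell-1}$ and use identity activations. Let $B$ consist of the first $m_{\ell-1}$ columns of this matrix. Any $m$ rows of $B$ span $\mathbb R^{m_{\ell-1}}$. Each row of $W_{2\ell}$ has at least $m$ trainable entries, so its product with $B$ can be any prescribed vector.

Choose the first $m_\ell$ rows of $W_{2\ell}B$ to be $V_\ell$. Give these neurons biases $c_\ell$ and, if $\ell<r$, activation $\sigma$. By induction they compute layer $\ell$ of the target.

If $L=2r+1$, take $W_L=F_L$ and let $G$ consist of its first $D'$ columns. Apply the same construction after replacing $(V_r,c_r)$ by $(G^{-1}V_r,G^{-1}c_r)$, and give the first $D'$ neurons of layer $2r$ identity activations.

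(b) Let $G_0$ be the top $D\times D$ block of $F_1$, and define $G$ as above. Replace $V_1$ by $V_1G_0^{-1}$, and then $(V_r,c_r)$ by $(G^{-1}V_r,G^{-1}c_r)$. Give the first $D$ neurons of layer 1 identity activations. Put $V_\ell$ in the trainable block of layer $\ell+1$. Its first $m_\ell$ neurons receive biases $c_\ell$, with activation $\sigma$ for $\ell<r$ and the identity for $\ell=r$. The resulting function is the target. ∎

**Proof of Corollary 1.** By (3) and a union bound, (R) or (C) fails with probability at most

$$3\binom n2e^{-n_{\rm fix}^2/n}+3ne^{-n_{\rm fix}}=o(1).$$

Apply Theorem 2(a), then Theorem 5(a) with $r=2$ and $m=n-n_{\rm fix}$, together with [12]. ∎

## B Limitations

Our results concern exact equality of functions. They give no quantitative separation between different parameters, so the approximate symmetries studied in [3] may remain. We do not treat normalization layers or skip connections, and Theorem 2(b) leaves some heavily fixed masks unclassified.

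Theorems 4 and 5 use trainable biases, and the biases in Theorem 5 may grow as the error decreases. That theorem covers the three activations named in the approximation theorem of [13], but not every activation satisfying $\sigma(u)-\sigma(-u)=u$. We make no claim that gradient descent finds the approximating parameters.
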